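\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\epsilon}{\varepsilon}
\def\hat{\widehat}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}

\begin{document}
\title{Egger regression with heterogeneous causal effects:\\ sign-preserving estimation and minimax rates in two-sample summary-data Mendelian randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MR-Egger regression and its rerandomized version, REgger, allow for directional pleiotropy but presume that all instruments identify the same causal effect. Otherwise their limit can be negative although every effect is positive. We determine how accurately a convex average of bounded instrument-specific effects can be estimated from independent normal summary statistics, when the direct effects of the relevant instruments share an unknown mean. Let a fraction $\pi$ of $p$ variants have exposure effects $\delta\theta$ in standard-error units, where $\theta$ has a fixed sub-Gaussian law with support $\mathbb R$. For small $\delta$, the minimax error is of exact order $\min\{1,(\pi\delta^{2k}\sqrt p)^{-1}\}$. Here $k$ is the first degree at which the zeros of the orthogonal polynomial of that law are not all strictly on one side of the origin. When $\pi=1$, the familiar effective sample size $\kappa\sqrt p$ therefore becomes $\kappa^k\sqrt p$, where $\kappa$ is the average instrument strength, and $k\ge2$ unless $\theta$ has mean zero. For moderate $\delta$, the rate is set, up to logarithms, by the less informative tail of the exposure $z$-scores. One estimator attains these rates without knowing $\pi$, $\delta$ or the law of $\theta$. Under all-positive coding, no polynomial rate is attainable if the exposure effects have a density bounded above and below near zero. We also give a closed-form modification of REgger that is asymptotically normal for a convex average when both tails contain many sufficiently strong instruments.
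\par\vspace{1ex}
\noindent\textbf{Keywords:} MR-Egger; directional pleiotropy; heterogeneous effects; weak instruments; minimax rate; orthogonal polynomials.
\end{abstract}

\section{Introduction}
Mendelian randomization (MR) is used above all to decide whether an exposure affects an outcome, and in which direction. In its two-sample form, single nucleotide polymorphisms (SNPs) serve as instrumental variables (IVs), and the data are their estimated associations with the two traits in separate genome-wide association studies (GWASs). A valid IV affects the exposure, is unrelated to confounders, and has no direct effect on the outcome.

Pleiotropy violates the last requirement. MR-Egger regression \cite{bowden} absorbs the mean direct effect in an intercept, under the assumption that instrument strength is independent of the direct effect (InSIDE); see also \cite{kolesar}. Its slope suffers from measurement error and the winner's curse. Building on the debiased and rerandomized inverse-variance weighted estimators, dIVW and RIVW \cite{ye,ma}, Su et al.\ \cite{su} removed both biases with the REgger estimator. They fix the SNP coding by the minor allele, because InSIDE and the precision of the slope depend on the coding \cite{burgess,lin,hartwigcoding}.

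These MR methods assume a single causal effect. The application in \cite{su} shows why that is restrictive: subfractions of HDL cholesterol appear to act differently on atherosclerosis, so SNPs that change total HDL through different subfractions identify different effects. Variation of the effect between individuals has the same consequence. Hartwig et al.\ \cite{hartwig} recover a common effect by excluding correlation between the two stages' heterogeneity, and point out that monotonicity alone does not suffice. With valid IVs the standard response is to estimate an average of the effects with nonnegative weights \cite{imbens,blandhol}, which is also possible with many weak IVs \cite{yap}. Which IV-selection estimators retain this property is studied in \cite{selection}. We know of no corresponding theory for the setting of MR-Egger, where every IV may be invalid and the mean direct effect is unknown.

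In this paper, we develop that theory. The main result, Theorem~\ref{thm:minimax}, gives the minimax rate when the exposure effects follow a spike-and-slab law whose slab has a fixed sub-Gaussian shape, full support and bounded scale. With $p$ dense weak instruments of average strength $\kappa$, directional pleiotropy alone or heterogeneity alone permits the usual error $(\kappa\sqrt p)^{-1}$ \cite{ye,mikusheva}. Together they raise it to $(\kappa^k\sqrt p)^{-1}$, where the integer $k$ is read off the orthogonal polynomials of the slab. Below this level, no test can reliably separate a model with valid instruments and positive effects from a model with InSIDE pleiotropy and no effect at all. An adaptive estimator attains the rate (Theorem~\ref{thm:oracle}), and a closed-form variant of REgger provides confidence intervals when the selected instruments are strong (Theorem~\ref{thm:clt}). Both estimators need exposure effects of both signs. Theorem~\ref{thm:coding} shows that this need is real, which gives the coding of \cite{su} a role beyond precision.

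\section{Assumptions and Notation}
Let $G_1,\dots,G_p$ be independent SNPs under a fixed coding, independent of a confounder $U$ and errors $E_X,E_Y$. We allow $U$ to modify the effects:
$$X=\sum_j\gamma_j(U)G_j+U+E_X,\qquad Y=\sum_j\alpha_jG_j+\beta(U)X+U+E_Y.$$
Suppose that each $\gamma_j(U)$ has one sign, which may depend on $j$. The associations of $G_j$ with $X$ and $Y$ are $\gamma_j=E\gamma_j(U)$ and
\begin{equation}\label{model}
\Gamma_j=\beta_j\gamma_j+\alpha_j,
\end{equation}
where $\beta_j=E\{\beta(U)\gamma_j(U)\}/\gamma_j$ is a convex average of individual effects. Only \eqref{model} is used below. We call SNP $j$ \emph{relevant} if $\gamma_j\ne0$ and \emph{null} otherwise.

\begin{assumption}\label{a1}
The triples $(\gamma_j,\beta_j,\alpha_j)$ are independent. We observe $\hat\gamma_j=\gamma_j+\sigma_{Xj}\xi_j$ and $\hat\Gamma_j=\Gamma_j+\sigma_{Yj}\xi_j'$, where the $\xi_j,\xi_j'$ are independent standard normal variables, independent of the triples. The standard errors are known. Units are chosen so that they are bounded and bounded away from zero.
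\end{assumption}

\begin{assumption}\label{a2}
We have $|\beta_j|\le1$. For an unknown $\mu$, $E(\alpha_j\mid\gamma_j,\beta_j)=\mu$ whenever $\gamma_j\neq0$.
\end{assumption}

Assumption~\ref{a1} is the usual summary-data model, after multiplication by the square root of the GWAS sample size. Assumption~\ref{a2} imposes InSIDE on the relevant SNPs only, which covers the mixture simulated in \cite{su}. The dependence of $\beta_j$ on $\gamma_j$ is unrestricted.

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\He_i$ for the Hermite polynomials, normalized so that $E\He_i(\gamma+\xi)=\gamma^i$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Method}
\subsection{Negative weights in MR-Egger}
Take equal standard errors, and let $\bar\gamma$ be the mean of $\gamma_j$ over a selected set $S$. After measurement error and the winner's curse have been removed, the Egger slope estimates
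\begin{equation}\label{egger}
\frac{\sum_{j\in S}\gamma_j(\gamma_j-\bar\gamma)\beta_j}{\sum_{j\in S}(\gamma_j-\bar\gamma)^2}
+\frac{\bar\gamma\sum_{j\in S:\gamma_j=0}(\mu-E\alpha_j)}{\sum_{j\in S}(\gamma_j-\bar\gamma)^2},
\end{equation}
conditionally on the $(\gamma_j,\beta_j)$. Every SNP with $\gamma_j$ between $0$ and $\bar\gamma$ receives a negative weight, as happens in two-way fixed-effects regression \cite{dcdh}. The second term is a bias from selected null SNPs, and is present even for a constant effect.

Both defects disappear if the multiplier $\gamma_j-\bar\gamma$ is replaced by $\gamma_jW_j$, where
\begin{equation}\label{balance}
W_j\ge0,\qquad \sum_j\gamma_jW_j=0.
\end{equation}
Indeed, $\sum_j\gamma_jW_jE\Gamma_j=\sum_j\gamma_j^2W_j\beta_j$ in that case. The difficulty is to achieve \eqref{balance} without observing the $\gamma_j$ or their signs.

\subsection{The two-tail Egger estimator}
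We use the rerandomized selection of \cite{ma}, but keep the two tails apart. Fix $\eta>0$, draw independent $Z_j\sim N(0,\eta^2)$, and for $\lambda\ge0$ and $s=\pm1$ put
$$S_s=\{j:s(\hat\gamma_j/\sigma_{Xj}+Z_j)>\lambda\},\qquad p_s=|S_s|.$$
For $j\in S_s$, let $a_j=(\lambda-s\hat\gamma_j/\sigma_{Xj})/\eta$ and $h_j=\phi(a_j)/\bar\Phi(a_j)$. The Rao--Blackwellized estimators of $\gamma_j$ and $\gamma_j^2$ are
$$r_j=\hat\gamma_j-s\sigma_{Xj}h_j/\eta,\qquad t_j=r_j^2-\sigma_{Xj}^2\{1+h_j(h_j-a_j)/\eta^2\}.$$
With $\omega_j=\sigma_{Yj}^{-2}$, define
$$\hat M_s=\sum_{S_s}\omega_jr_j,\qquad \hat B_s=\sum_{S_s}\omega_jt_j,\qquad \hat A_s=\sum_{S_s}\omega_jr_j\hat\Gamma_j.$$
The two-tail Egger estimator and its intercept solve $\hat A_s=\hat\beta_{\rm TE}\hat B_s+\hat\mu\hat M_s$ for $s=\pm1$. Thus
$$\hat\beta_{\rm TE}=\frac{\hat A_+/\hat M_+-\hat A_-/\hat M_-}{\hat D},\qquad \hat D=\frac{\hat B_+}{\hat M_+}-\frac{\hat B_-}{\hat M_-}.$$
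This is a weighted form of Wald's grouping estimator \cite{wald}. Let $M_s=\sum_{S_s}\omega_j\gamma_j$, $B_s=\sum_{S_s}\omega_j\gamma_j^2$ and $D=\sum_sB_s/|M_s|$. If $M_+>0>M_-$, the target is the convex average
$$\bar\beta_{\rm TE}=\sum_{s=\pm1}\sum_{j\in S_s}\frac{\omega_j\gamma_j^2}{|M_s|D}\,\beta_j.$$
A SNP keeps a nonnegative weight even if it is selected into the wrong tail.

\paragraph{Illustrative example.}
Let strong instruments have $\gamma_j$ proportional to $-1,1,3$, with frequencies $0.1,0.3,0.6$ and effects $0.1,1,0.1$. The weights in \eqref{egger} are $1/6,-1/6,1$, so REgger estimates $-0.05$. The two-tail weights are $7/26,1/26,18/26$, and $\bar\beta_{\rm TE}\approx0.135$.

\subsection{Construction of variance estimator}
Set
$$\hat u_j=\omega_j\{r_j(\hat\Gamma_j-\hat\mu)-\hat\beta_{\rm TE}t_j\},\qquad \hat V=\hat D^{-2}\sum_s\hat M_s^{-2}\sum_{S_s}\hat u_j^2.$$
The next assumption and theorem are conditional on $S_\pm$ and the $(\gamma_j,\beta_j)$.

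\begin{assumption}\label{a3}
For some sequence $\varsigma\ge1$ and both $s$, we have $p_s\to\infty$, $sM_s\ge cp_s\varsigma$ and $\sum_{S_s}\gamma_j^4\le Cp_s\varsigma^4$. Relevant SNPs have $\Var(\alpha_j)=\tau^2\le C\varsigma^2$ and $E(\alpha_j-\mu)^4\le C\tau^4$. Null SNPs have $E(\alpha_j-\mu)^4\le C\varsigma^4$.
\end{assumption}

Here $\varsigma^2$ is the order of the average strength of the selected IVs. A fixed fraction of them may be null.

\begin{thm}\label{thm:clt}
Under Assumptions~\ref{a1}--\ref{a3}, there is a sequence $V\asymp(1+\tau^2)/\{\varsigma^2\min(p_+,p_-)\}$ such that
$$V^{-1/2}(\hat\beta_{\rm TE}-\bar\beta_{\rm TE})\xrightarrow{D}N(0,1),\qquad \hat V/V\ge1-o_p(1).$$
If all $\beta_j$ are equal, then $\hat V/V\xrightarrow{P}1$.
\end{thm}

\subsection{The balanced Egger estimator}
For very weak instruments, selection says little about the sign of $\gamma_j$, and $M_+$ and $M_-$ can have the same sign. We then search a larger family for weights satisfying \eqref{balance}.

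\begin{assumption}\label{a4}
All standard errors equal $1$. The triples are identically distributed with law $P$, and $E(\alpha_j^2\mid\gamma_j,\beta_j)\le1$. The law $G$ of $\gamma_j$ is not concentrated at zero, and $p\ge3$.
\end{assumption}

Let $\cP(G)$ be the class of laws $P$ satisfying Assumptions~\ref{a2} and~\ref{a4} with a given $G$. For a smooth function $w$, put $\cT w(x)=xw(x)-w'(x)$ and
$$\hat M(w)=\sum_j\cT w(\hat\gamma_j),\qquad \hat B(w)=\sum_j\cT^2w(\hat\gamma_j),\qquad \hat A(w)=\sum_j\hat\Gamma_j\,\cT w(\hat\gamma_j).$$
Write $W(\gamma)=Ew(\gamma+\xi)$. By Gaussian integration by parts, as in \cite{stefanski}, their means are
\begin{equation}\label{means}
M(w)=pE\{\gamma W(\gamma)\},\quad B(w)=pE\{\gamma^2W(\gamma)\},\quad A(w)=\bar\beta(w)B(w)+\mu M(w),
\end{equation}
where $\bar\beta(w)=E\{\gamma^2W(\gamma)\beta\}/E\{\gamma^2W(\gamma)\}$. This is a convex average whenever $W\ge0$. If $W\ge0$ and $B(w)=0$, we set $\bar\beta(w)=\bar\beta(1)$.

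We use two kinds of functions with $W\ge0$.
\begin{itemize}
\item For a real polynomial $q(x)=\sum_iq_ix^i$, let $w_q=\sum_{i,l}q_iq_l\He_{i+l}$ and $\|q\|=\sum_ii!\,|q_i|$. Then $W=q^2$.
\item Let $\ell=\sqrt{\log p}$, and fix a nondecreasing $C^2$ function $\chi$ equal to $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $s=\pm1$ and $\lambda\in\ell^{-1}\mathbb Z\cap[0,2\ell]$, let $w_{s\lambda}(x)=\chi\{\ell(sx-\lambda)\}$ and $n_{s\lambda}=\#\{j:s\hat\gamma_j>\lambda-1/\ell\}$.
\end{itemize}
For a nonzero $w=w_q+\sum_{s,\lambda}c_{s\lambda}w_{s\lambda}$ with all $c_{s\lambda}\ge0$, define
$$\hat N(w)=\sqrt p\,\|q\|^2+\ell^3\sum_{s,\lambda}c_{s\lambda}\sqrt{n_{s\lambda}+\ell^2},\qquad
\hat Q(w)=\frac{\hat B(w)}{|\hat M(w)|+\hat N(w)}.$$
The criterion compares the signal with the sum of the imbalance and the noise. Choose $\hat w$, with rational coefficients, so that $\hat Q(\hat w)$ is at least half of $\sup_w\hat Q(w)$. The balanced Egger estimator is
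$$\hat\beta_{\rm BE}=\hat A(\hat w)/\hat B(\hat w),\quad\text{truncated to }[-1,1].$$
If the supremum is not positive, take $\hat w=1$ and $\hat\beta_{\rm BE}=0$. Let $N(w)$ be $\hat N(w)$ with $n_{s\lambda}$ replaced by its mean, and put $Q(G)=\sup_wB(w)/\{|M(w)|+N(w)\}$.

\begin{thm}\label{thm:oracle}
Suppose that Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} hold and $E\exp(\gamma_j^2/K_0)\le2$. For each $\epsilon>0$, with probability at least $1-\epsilon$,
$$|\hat\beta_{\rm BE}-\bar\beta(\hat w)|\le\frac{C}{\max\{1,\hat Q(\hat w)\}}\le\frac{C'}{\max\{1,Q(G)\}},$$
where $C$ and $C'$ depend only on $K_0$, $\epsilon$ and $\chi$.
\end{thm}

\section{Minimax analysis}
\subsection{Settings}
Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} hold throughout this section. Let $I(P)$ be the smallest closed interval that almost surely contains the effect of a relevant SNP. Fix $\epsilon\in(0,1/4)$ and define
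$$R(G)=\inf\Big\{r:\text{ some estimator }\tilde\beta\text{ has }\sup_{P\in\cP(G)}\Pr\big[\mathrm{dist}\{\tilde\beta,I(P)\}>r\big]\le\epsilon\Big\}.$$
The estimator may use $G$, and it need only come close to the range of the effects. A lower bound on $R(G)$ therefore applies to every convex average, however it is chosen.

Call $b>0$ \emph{undetectable} if there are $P_0,P_1\in\cP(G)$, with $I(P_0)=\{0\}$ and $I(P_1)\subset[b,1]$, under which the laws of the whole data set are within total variation distance $1/2$. The two error probabilities of any test then sum to at least $1/2$. Applying this to the test $\tilde\beta>b/2$ gives $R(G)\ge b/2$.

\begin{assumption}\label{a5}
With probability $\pi\in(0,1]$, $\gamma_j=\delta\theta_j$ with $\theta_j\sim F$; otherwise $\gamma_j=0$. The fixed law $F$ is sub-Gaussian and has support $\mathbb R$, and $0<\delta\le\bar\delta$ for a fixed $\bar\delta$.
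\end{assumption}

Both $\pi$ and $\delta$ may depend on $p$. The average IV strength is $\kappa=\pi\delta^2E\theta^2$. Define the \emph{sign index} of $F$ as
\begin{equation}\label{index}
k=\min\{n\ge1:\ E\{\theta q(\theta)^2\}=0\text{ for some nonzero real polynomial }q\text{ of degree}<n\}.
\end{equation}
In the orthonormal polynomial basis of $F$, the quadratic form in \eqref{index} is the $n\times n$ Jacobi matrix. Its eigenvalues are the zeros of the $n$th orthogonal polynomial \cite{szego}. Hence $k$ is the first degree at which these zeros are not all strictly on one side of the origin. It is finite, because the Gauss quadrature measures on the zeros converge weakly to $F$. Moreover, $k=1$ exactly when $E\theta=0$, which is the case in which directional pleiotropy does not bias the unselected dIVW estimand.

Finally, for $s=\pm1$ let $T_s(\lambda)=\Pr\{s(\delta\theta+\xi)>\lambda\}$ and
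$$\psi_s=\sup_{\lambda\ge0}\frac{p\pi T_s(\lambda)}{\sqrt{p\pi T_s(\lambda)+p\bar\Phi(\lambda)}}.$$
This is a one-tailed analogue of the effective sample size of \cite{ma,su}, optimized over the threshold as in higher criticism \cite{donoho}.

\subsection{Minimax rates}
\begin{thm}\label{thm:minimax}
Under Assumptions~\ref{a1}, \ref{a2}, \ref{a4} and~\ref{a5}, the following hold with $\delta_0>0$ depending only on $F$, and $c,C$ depending only on $F,\bar\delta,\epsilon,\chi$.

\noindent\textup{(a) Weak instruments.} Let $r_1=\min\{1,(\pi\delta^{2k}\sqrt p)^{-1}\}$. If $\delta\le\delta_0$, then
$$c\,r_1\le R(G)\le C\,r_1.$$
The upper bound holds for all $\delta\le\bar\delta$. For $\delta\le\delta_0$, every $b\le cr_1$ is undetectable through the following pair. Under $P_1$ there is no pleiotropy and the effects lie in $[b,Cb]$. Under $P_0$ there is no causal effect, and $\alpha_j$ is independent of $\gamma_j$ among relevant SNPs.

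\noindent\textup{(b) Moderate instruments.} Let $r_2=\min\{1,1/\min(\psi_+,\psi_-)\}$. If $\delta\ge\delta_0$, then
$$c\,(\log p)^{-1}r_2\le R(G)\le C(\log p)^{3/2}r_2.$$

\noindent Both upper bounds are attained by $\hat\beta_{\rm BE}$, which does not use $\pi$, $\delta$, $F$ or $k$.
\end{thm}

To see what part (a) says, take $\pi=1$. With a constant effect, the debiased Egger estimator of \cite{su} is a ratio of two sample moments, each with error $O_p(p^{-1/2})$, whose denominator has mean of order $\kappa$. Its error is $O_p\{(\kappa\sqrt p)^{-1}\}$ once $\kappa\sqrt p\to\infty$. With heterogeneous effects and $\mu=0$, dIVW estimates $\bar\beta(1)$ at the same rate. When both complications are allowed, consistency fails throughout the range $p^{-1/2}\ll\kappa\le Cp^{-1/(2k)}$.

The lower bound uses moment matching for Gaussian mixtures \cite{cai,wu}. Its new ingredient is Lemma~\ref{lem:couple}, which constructs positive causal effects that imitate independent pleiotropy in all mixed moments of total order below $2k$. The proof of the lower bound in (b) uses the fact that null SNPs need not share the mean $\mu$.

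\subsection{Normal effect sizes}
Let $F=N(m,1)$, the slab used in \cite{su}. Then $k$ is the least $n$ for which the largest zero of $\He_n$ is at least $|m|$. For a standardized exposure with heritability $h^2$ and GWAS size $n_X$, we have $p\kappa=n_Xh^2$. With $\pi=1$ and $p\to\infty$, Theorem~\ref{thm:minimax} shows that $R(G)\to0$ if and only if
$$n_Xh^2/p^{1-1/(2k)}\to\infty.$$
The exponent jumps at the largest zeros of the Hermite polynomials (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$|m|$ & $0$ & $(0,1]$ & $(1,1.732]$ & $(1.732,2.334]$ & $(2.334,2.857]$\\
\midrule
Sign index $k$ & 1&2&3&4&5\\
Threshold for $n_Xh^2$ & $p^{1/2}$&$p^{3/4}$&$p^{5/6}$&$p^{7/8}$&$p^{9/10}$\\
\bottomrule
\end{tabular}
\caption{Consistency thresholds in the summary-data model with dense normal effects. Endpoints are rounded.}\label{tab}
\end{table}

\subsection{SNP coding}
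For fixed $\pi$ and $\delta$, Theorem~\ref{thm:minimax} gives $R(G)=O(p^{-1/2})$. Conventional MR-Egger instead assumes InSIDE after every SNP has been oriented to increase the exposure. The next result grants the analyst the true orientation.

\begin{thm}\label{thm:coding}
Let Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} hold, with $G$ a fixed sub-Gaussian law on $[0,\infty)$.

\noindent\textup{(a)} If the relevant SNPs have $\gamma_j\in[a,a']$ with $a>0$, then $\min(a,1)/a'$ is undetectable for every $p$.

\noindent\textup{(b)} If, on some interval $(0,a)$, $G$ has a density that is bounded and bounded away from zero, then $R(G)\ge c(\log p)^{-13/2}$ for all large $p$.
\end{thm}

Flipping some SNPs does not evade this result, since their mean direct effect then changes from $\mu$ to $-\mu$.

\section{Discussion}
Directional pleiotropy and heterogeneous effects can be handled together when InSIDE holds under a coding that leaves exposure effects of both signs. With strong instruments, this takes only a small change to REgger. With weak instruments, the cost is a polynomial increase in the required GWAS size whenever $k\ge2$, and no method avoids it. For sparse traits, the effective sample size should be examined in each tail separately.

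Several limitations remain. First, the constants in Theorem~\ref{thm:minimax} depend on $F$, and the lower-bound constant must be small when $F$ is nearly centered. For dense $N(m,1)$ effects, the negative weights in \eqref{egger} have total size $|m|\phi(0)+\bar\Phi(|m|)-1/2$. This is below $10^{-4}$ at $m=0.1$, the value in \cite{su}, but is $0.06$ at $m=1$ and $0.32$ at $m=2$. Second, $\hat\beta_{\rm BE}$ is designed to establish rates. Its constants are conservative, and we have not studied its computation or carried out simulations or data analyses. Third, we do not claim that the logarithmic exponents are sharp. Finally, our targets are convex averages with data-dependent weights, which need not equal the population average effect, and we assume independent SNPs and non-overlapping samples.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proof of Theorem~\ref{thm:clt}}
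Condition on the $(\gamma_j,\beta_j)$. As in \cite{ma}, the variable $\tilde\gamma_j=\hat\gamma_j-\sigma_{Xj}Z_j/\eta^2$ has law $N\{\gamma_j,\sigma_{Xj}^2(1+\eta^{-2})\}$ and is independent of the selection statistic. By the truncated normal moment formulas, $r_j$ and $t_j$ are the conditional means of $\tilde\gamma_j$ and $\tilde\gamma_j^2-\sigma_{Xj}^2(1+\eta^{-2})$ given $\hat\gamma_j$ and $j\in S_s$.

Now condition also on $S_\pm$. The SNPs remain independent, and $(r_j,t_j)$ is independent of $\hat\Gamma_j$. Jensen's inequality, used in this way in \cite{liu}, gives
$$Er_j=\gamma_j,\quad Et_j=\gamma_j^2,\quad \|r_j-\gamma_j\|_4\le C,\quad \|t_j-\gamma_j^2\|_4\le C(1+|\gamma_j|).$$
Assumption~\ref{a3} and H\"older's inequality give $|M_s|\asymp p_s\varsigma$, $B_s\asymp p_s\varsigma^2$ and $D\asymp\varsigma$. By Chebyshev's inequality, $\hat M_s/M_s$, $\hat B_s/B_s$ and $\hat D/D$ tend to $1$ in probability.

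Write $\bar\beta=\bar\beta_{\rm TE}$ and $\bar\mu=\mu+\sum_{S_s}\omega_j\gamma_j^2(\beta_j-\bar\beta)/M_s$. The definition of $\bar\beta$ makes $\bar\mu$ the same for both $s$, and $\bar\mu-\mu=O(\varsigma)$. Put $u_j=\omega_j\{r_j(\hat\Gamma_j-\bar\mu)-\bar\beta t_j\}$. Then $\sum_{S_s}Eu_j=0$ and
\begin{equation}\label{expand}
\hat\beta_{\rm TE}-\bar\beta=\hat D^{-1}\sum_s s\hat M_s^{-1}\sum_{S_s}u_j .
\end{equation}
The centered summand is
$$\tilde u_j=u_j-Eu_j=\omega_j\{r_j(\hat\Gamma_j-E\hat\Gamma_j)+(r_j-\gamma_j)(E\hat\Gamma_j-\bar\mu)-\bar\beta(t_j-\gamma_j^2)\}.$$
Its first term is uncorrelated with the others. Hence
$$E\tilde u_j^2\ge c\gamma_j^2(1+\tau^2),\qquad \|\tilde u_j\|_4\le C(1+\tau)(|\gamma_j|+\varsigma).$$
It follows that $v_s=\sum_{S_s}E\tilde u_j^2\asymp p_s\varsigma^2(1+\tau^2)$ and $\sum_{S_s}E\tilde u_j^4\le Cv_s^2/p_s$. Lyapunov's theorem, applied to the two independent sums in \eqref{expand}, gives the normal limit with $V=D^{-2}\sum_sv_s/M_s^2$.

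Let $e_s=\sum_{S_s}(Eu_j)^2$ and $p_*=\min(p_+,p_-)$. The fourth-moment bound gives $\sum_{S_s}\tilde u_j^2/v_s\to1$ in probability and $\max_{S_s}E\tilde u_j^2=o(v_s)$. Thus $\sum_{S_s}\tilde u_jEu_j$ has variance at most $o(v_s)e_s$, and $\sum_{S_s}u_j^2=(v_s+e_s)\{1+o_p(1)\}$. Next,
$$\hat\mu-\bar\mu=\hat M_s^{-1}\Big\{\sum_{S_s}u_j-(\hat\beta_{\rm TE}-\bar\beta)\hat B_s\Big\}=O_p\{(1+\tau)p_*^{-1/2}\}.$$
Since $\sum_{S_s}r_j^2=O_p(p_s\varsigma^2)$ and $\sum_{S_s}t_j^2=O_p(p_s\varsigma^4)$, we obtain $\sum_{S_s}(\hat u_j-u_j)^2=O_p(v_s/p_*)$. Therefore
$$\hat V=\{1+o_p(1)\}D^{-2}\sum_s(v_s+e_s)/M_s^2.$$
For a constant effect, $e_s=0$. \qed

\section{Proof of Theorem~\ref{thm:oracle}}
Let $\dev(w)=|\hat A(w)-A(w)|+|\hat B(w)-B(w)|+|\hat M(w)-M(w)|$, a seminorm in $w$. We first show that, with probability at least $1-\epsilon$, every $w$ in the family satisfies
\begin{equation}\label{event}
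\dev(w)\le C_1N(w),\qquad \hat N(w)\asymp N(w).
\end{equation}
We use $E(\hat\Gamma^2\mid\gamma,\hat\gamma)\le3(1+\gamma^2)$ and the sub-Gaussian tails of $\gamma$ and $\hat\gamma$.

\emph{Polynomials.} The identity $\He_i(x)=E(x+\sqrt{-1}\,\xi)^i$ gives $\|\He_i(\hat\gamma)\|_4\le C^i\sqrt{i!}$. Since $\cT\He_i=\He_{i+1}$, we have $E\,\dev(\He_i)\le C^{i+1}\sqrt{p\,i!}$. Also $|q_i|\le\|q\|/i!$ and $(i+l)!\le2^{i+l}i!\,l!$. Hence
$$E\sup_q\frac{\dev(w_q)}{\|q\|^2}\le\sum_{i,l}\frac{E\,\dev(\He_{i+l})}{i!\,l!}\le\sqrt p\sum_{i,l}\frac{C^{i+l+1}}{\sqrt{i!\,l!}}\le C\sqrt p,$$
and Markov's inequality applies. The same series bounds show that the suprema defining $\hat w$ and $Q(G)$ are finite.

\emph{Thresholds.} Let $\nu_{s\lambda}=En_{s\lambda}$. The functions $\cT w_{s\lambda}$ and $\cT^2w_{s\lambda}$ vanish unless $sx>\lambda-1/\ell$, and are bounded by $C(\ell+|x|)$ and $C(\ell+|x|)^2$. Splitting according to whether $|\hat\gamma|+|\gamma|\le C\ell$ gives $E\,\dev(w_{s\lambda})^2\le C\ell^4(\nu_{s\lambda}+1)$. There are at most $C\ell^2$ pairs $(s,\lambda)$. By Chebyshev's inequality and a union bound, with probability at least $1-\epsilon/2$ they all satisfy
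$$\dev(w_{s\lambda})\le C\ell^3\sqrt{\nu_{s\lambda}+1},\qquad |n_{s\lambda}-\nu_{s\lambda}|\le C\ell\sqrt{\nu_{s\lambda}}.$$
The second bound implies $n_{s\lambda}+\ell^2\asymp\nu_{s\lambda}+\ell^2$. This proves \eqref{event}.

On this event, \eqref{means} and the bounds $|\mu|,|\bar\beta(w)|\le1$ give
$$|\hat A(w)-\bar\beta(w)\hat B(w)|\le\dev(w)+|\hat M(w)|\le C\{|\hat M(w)|+\hat N(w)\}.$$
Take $w=\hat w$ and divide by $\hat B(\hat w)$. Truncation cannot increase the error and keeps it at most $2$, so the first inequality of the theorem follows.

The second inequality is trivial if $Q(G)\le4C_1$. Otherwise choose $w$ attaining at least half of $Q(G)$. Then $B(w)\ge2C_1N(w)$, so $\hat B(w)\ge B(w)/2$. Also $|\hat M(w)|+\hat N(w)\le C\{|M(w)|+N(w)\}$. Thus $\hat Q(\hat w)\ge cQ(G)$. \qed

\section{Proof of Theorem~\ref{thm:minimax}(a)}
\paragraph{Upper bound.}
Let $q_*$ be a polynomial as in \eqref{index} of degree less than $k$, and take $q(x)=q_*(x/\delta)$. Then
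$$M(w_q)=0,\qquad B(w_q)=p\pi\delta^2E\{\theta^2q_*(\theta)^2\},\qquad N(w_q)\le C\sqrt p\,\delta^{-2(k-1)}.$$
Thus $Q(G)\ge c\pi\delta^{2k}\sqrt p$ for all $\delta\le\bar\delta$, and Theorem~\ref{thm:oracle} applies.

\paragraph{Lower bound.}
We need the following coupling.

\begin{lem}\label{lem:couple}
There are a constant $C_F$ and a random pair $(\theta,\zeta)$, with $\theta\sim F$ and $\zeta$ between $\theta$ and $C_F\theta$, such that
$$\Cov(\theta^i,\zeta^l)=0\qquad\text{for all }1\le i,l\le2k-2.$$
\end{lem}

\begin{proof}
For $k=1$ take $\zeta=\theta$. Let $k\ge2$, $d=2k-2$ and $m_i=E\theta^i$. After a change of sign, assume $m_1>0$. By \eqref{index}, the form $E\{\theta q(\theta)^2\}$ is positive definite on polynomials of degree at most $k-2$.

\emph{Step 1: the positive half-line reproduces the first $d$ moments.} Consider bounded measurable functions $\rho\ge0$ that vanish outside a compact subset of $(0,\infty)$. We claim that one of them satisfies
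\begin{equation}\label{rho}
E\{\rho(\theta)\theta^i\}=m_i,\qquad 0\le i\le d.
\end{equation}
The vectors on the left form a convex cone in $\mathbb R^{d+1}$. If $(m_0,\dots,m_d)$ were outside it, separation would give a nonzero polynomial $g$ of degree at most $d$ with $Eg(\theta)\le0$ and $E\{\rho(\theta)g(\theta)\}\ge0$ for every $\rho$. Since $F$ has full support, $g\ge0$ on $[0,\infty)$. Every such polynomial has the form
$$g(x)=g_1(x)^2+g_2(x)^2+x\{g_3(x)^2+g_4(x)^2\}$$
with real polynomials $g_i$ \cite[Part VI, Problem 45]{polya}. Leading terms cannot cancel, so $g_3$ and $g_4$ have degree at most $k-2$. Then $Eg(\theta)>0$, a contradiction.

\emph{Step 2: perturbation.} Let $\epsilon_0=1/(2d\sup\rho)$, and let $t=(t_{ni})$ be a $d\times d$ matrix near zero. Given $\theta$, let $J$ equal $n\in\{1,\dots,d\}$ with probability
$$\epsilon_0\rho(\theta)\Big\{1+\sum_{i=1}^dt_{ni}(\theta^i-m_i)\Big\},$$
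and let $J=0$ otherwise. These are valid probabilities for small $t$, because $\rho$ has compact support. The functions
$$H_{il}(u,t)=E\{(\theta^i-m_i)(u\theta+J)^l\},\qquad1\le i,l\le d,$$
are polynomials in $(u,t)$. By \eqref{rho},
$$H_{il}(0,t)=\epsilon_0\sum_{n,i'=1}^d n^l\,t_{ni'}\,E\{\rho(\theta)(\theta^{i'}-m_{i'})(\theta^i-m_i)\}.$$
This linear map of $t$ is invertible: $(n^l)$ is a nonsingular Vandermonde-type matrix, and it remains to check the Gram matrix on the right. The separation argument in Step 1 applies equally if $(m_i)$ is on the boundary of the cone, so $(m_i)$ is an interior point. We may therefore subtract a small multiple of the moment vector of the indicator of $[1,2]$, solve \eqref{rho} for the remainder, and add that multiple of the indicator back. With this choice, $\rho$ is bounded below on $[1,2]$, and the Gram matrix is positive definite.

The implicit function theorem now gives a small $u>0$ and a small $t$ with $H(u,t)=0$. Put $\zeta=\theta+J/u$. The variable $J$ is bounded, nonnegative, and zero unless $\theta$ lies in a compact subset of $(0,\infty)$. Hence $\zeta$ lies between $\theta$ and $C_F\theta$.
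\end{proof}

Let $\phi_2$ be the standard bivariate normal density. For a finite signed measure $\sigma$ on $\mathbb R^2$ with $\iint e^{|z||z'|}\,d|\sigma|(z)\,d|\sigma|(z')<\infty$,
\begin{equation}\label{parseval}
\int\frac{(\sigma*\phi_2)^2}{\phi_2}=\iint e^{z\cdot z'}d\sigma(z)\,d\sigma(z')=\sum_{i,l\ge0}\frac{\big(\int z_1^iz_2^l\,d\sigma\big)^2}{i!\,l!}.
\end{equation}

Let $\zeta'$ be a copy of $\zeta$ independent of $\theta$. In both models, $(\gamma,\Gamma)=(0,0)$ with probability $1-\pi$. Otherwise,
$$(\gamma,\Gamma)=(\delta\theta,b\delta\zeta)\ \text{ under }P_1,\qquad(\gamma,\Gamma)=(\delta\theta,b\delta\zeta')\ \text{ under }P_0.$$
Under $P_1$ take $\alpha=0$, so that relevant SNPs have $\beta=b\zeta/\theta\in[b,C_Fb]$. Under $P_0$ take $\beta=0$ and $\alpha=\Gamma$. Both laws belong to $\cP(G)$ when $b\le c$.

Let $f_0,f_1$ be the densities of $(\hat\gamma,\hat\Gamma)$. We have
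$$\frac{f_0(x,y)}{\phi_2(x,y)}=1-\pi+\pi\,Ee^{\delta\theta x-\delta^2\theta^2/2}\,Ee^{b\delta\zeta y-b^2\delta^2\zeta^2/2}\ge c.$$
To see the inequality, restrict the two expectations to $\{|\theta|\le1,\theta x\ge0\}$ and $\{|\theta|\le1,\theta y\ge0\}$. By \eqref{parseval}, for small $\delta$,
$$\chi^2(f_1,f_0)\le C\pi^2\sum_{i,l\ge1}\frac{\delta^{2(i+l)}b^{2l}\,\Cov(\theta^i,\zeta^l)^2}{i!\,l!}.$$
Sub-Gaussianity gives $\Cov(\theta^i,\zeta^l)^2\le C^{i+l}i!\,l!$, with $C$ depending only on $F$. By Lemma~\ref{lem:couple}, every nonzero term has $i+l\ge2k$. For $\delta\le\delta_0$, the divergence is therefore at most $C\pi^2b^2\delta^{4k}$.

If $b\le cr_1$ with $c$ small, then $p\chi^2(f_1,f_0)\le\log2$. The $\chi^2$-divergence between the product laws is then at most $1$, so their total variation distance is at most $1/2$. \qed

\section{Proof of Theorem~\ref{thm:minimax}(b)}
We use the Mills ratio bounds
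\begin{equation}\label{mills}
\phi(z)\le\{1+\max(z,0)\}\bar\Phi(z)\quad(z\in\mathbb R),\qquad \phi(z)\ge c(1+z)\bar\Phi(z)\quad(z\ge0).
\end{equation}
The first implies $\bar\Phi(z-2/\ell)\le C\bar\Phi(z)$ for $z\le2\ell$.

\paragraph{Upper bound.}
We may assume that $p$ is large and $\min(\psi_+,\psi_-)\ge\ell$, since otherwise the bound is trivial. The function $W$ associated with $w_{s\lambda}$ satisfies $\bar\Phi(\lambda-s\gamma)\le W(\gamma)\le\bar\Phi(\lambda-1-s\gamma)$. Hence
$$E\{(s\delta\theta-1)W(\delta\theta)\}\ge2\bar\Phi(\lambda-3)\Pr(s\delta_0\theta\ge3)-\bar\Phi(\lambda-2)E(1+\bar\delta|\theta|).$$
The right side is nonnegative for all $\lambda$ above a constant $\lambda_0$. For such $\lambda$,
\begin{equation}\label{tail}
sM(w_{s\lambda})\ge p\pi EW(\delta\theta)\ge p\pi T_s(\lambda),\qquad
B(w_{s\lambda})\ge\frac{M(w_{s\lambda})^2}{p\pi EW(\delta\theta)}\ge sM(w_{s\lambda}).
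\end{equation}

Let $\lambda^*$ attain at least half of the supremum defining $\psi_s$. Let $\lambda$ be the largest grid point not exceeding $\max(\lambda^*,\lambda_0+1)$. Then $\lambda\ge\lambda_0$ and $T_s(\lambda)\ge cT_s(\lambda^*)$. Since $\lambda-1/\ell\ge\min(\lambda^*,2\ell)-2/\ell$,
$$p\bar\Phi(\lambda-1/\ell)\le C\{p\bar\Phi(\lambda^*)+1\}.$$
By monotonicity and \eqref{mills},
$$T_s(\lambda-1/\ell)\le E\{\bar\Phi(\lambda-1/\ell-s\delta\theta)\mid s\theta>0\}\le CT_s(\lambda).$$
Thus $\nu_{s\lambda}\le C\{p\pi T_s(\lambda)+p\bar\Phi(\lambda^*)+1\}$. Put $a^*=p\pi T_s(\lambda^*)$, so that $a^*\ge\psi_s^2/4\ge\ell^2/4$. Because $a/\sqrt{a+v}$ increases in $a$, \eqref{tail} gives
$$\frac{sM(w_{s\lambda})}{N(w_{s\lambda})}\ge\frac{c\,\ell^{-3}a^*}{\sqrt{a^*+p\bar\Phi(\lambda^*)+\ell^2}}\ge c\,\ell^{-3}\psi_s.$$
Call this function $w_s$, and take $w=\sum_sw_s/|M(w_s)|$. Then $M(w)=0$, $B(w)\ge2$ and $N(w)\le C\ell^3/\min(\psi_+,\psi_-)$. Theorem~\ref{thm:oracle} gives the upper bound.

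\paragraph{Lower bound.}
After a global change of sign, assume $\psi_-\le\psi_+$. Choose $L=C\ell$ with $p\Pr(|\gamma|>L)\le1/4$. Put $b=c_1\ell^{-2}r_2$ and $t=bL$, with $c_1$ so small that $t\le1$.

Under $P_0$, let $\alpha=\beta=0$. Under $P_1$, let $\alpha=-t$ for relevant SNPs and $\alpha=0$ for null SNPs. Let $\beta=t/\gamma$ for $\gamma\in[t,L]$ and $\beta=b$ otherwise. Then $I(P_1)\subset[b,1]$. We have $\Gamma=0$ on $\{0\}\cup[t,L]$, and $|\Gamma|\le2t$ on $\mathcal J=[-L,t)\setminus\{0\}$.

At a total variation cost of at most $1/4$ for the whole sample, replace $\Gamma$ by $0$ when $|\gamma|>L$. Let $f$ be the density of $\hat\gamma$, and put $f_{\mathcal J}(x)=E\{\phi(x-\gamma);\gamma\in\mathcal J\}$. By Minkowski's inequality, the remaining divergence from $P_0$ for one SNP satisfies
$$\chi^2\le(e^{4t^2}-1)\int f_{\mathcal J}^2/f.$$
Let $g$ be the density of $\delta\theta+\xi$. As in part (a), $g\ge c\phi$, so $f\ge c(\phi+\pi g)$.

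For $x\ge0$, we have $f_{\mathcal J}(x)\le\pi\phi(x)e^x$. Hence $p\int_0^\infty f_{\mathcal J}^2/f\le Cp\pi^2\le C\psi_-^2$, where the last step takes $\lambda=0$ in the definition of $\psi_-$.

For $x=-\lambda<0$, we have $f_{\mathcal J}\le\pi g$ and
$$g(-\lambda)=E\phi(\lambda+\delta\theta)\le C(1+\lambda)T_-(\lambda).$$
On $\theta\le0$ this follows directly from \eqref{mills}. On $\theta>0$, use $\phi(\lambda+\delta\theta)\le(1+\lambda)\bar\Phi(\lambda)$ and $T_-(\lambda)\ge\Pr(\theta<0)\bar\Phi(\lambda)$. The function $a^2/(a+v)$ is homogeneous of degree one, increasing in $a$ and decreasing in $v$. With the second bound in \eqref{mills}, this yields
$$p\,f_{\mathcal J}(-\lambda)^2/f(-\lambda)\le C(1+\lambda)\psi_-^2.$$
Integrate this over $\lambda\le C\ell$, and use $f_{\mathcal J}^2/f\le f$ beyond that point. We obtain
$$p\chi^2\le Cb^2\ell^2(\ell^2\psi_-^2+1)\le Cc_1^2.$$
For small $c_1$, this contributes at most $1/4$ in total variation, so $b$ is undetectable. \qed

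\section{Proof of Theorem~\ref{thm:coding}}
(a) Let $t=\min(a,1)$. For relevant SNPs, the choices $(\beta,\alpha)=(0,t)$ and $(\beta,\alpha)=(t/\gamma,0)$ give the same $\Gamma$. Set $\alpha=0$ for null SNPs in both models.

(b) We may assume $a\le1$. Let $K=\lceil\log p\rceil$, $t=c_1K^{-4}$ and $\mathcal R=[t,a]\times[t/K^2,t]$. Under $P_0$, let $\beta=0$, and let $\alpha$ be uniform on $[t/K^2,t]$ and independent of $\gamma$. Write $\nu_0$ for the law of $(\gamma,\Gamma)$. It dominates a constant multiple of the uniform probability measure $u$ on $\mathcal R$.

Replacing $\Gamma$ by $\gamma$ when $0<\gamma<t$ adds to $\nu_0$ a signed measure $\sigma$ on $[0,t]^2$. Its total variation is at most $Ct$, and its first marginal is zero. We cancel its low moments by a perturbation on $\mathcal R$.

Let $\mathcal K(z,z')=\mathcal K_1(z_1,z_1')\mathcal K_2(z_2,z_2')$ be the reproducing kernel in $L^2(u)$ of the polynomials of degree at most $K$ in each variable. After an affine rescaling to $[-1,1]$, each factor is $\sum_{i\le K}(2i+1)L_i(x)L_i(x')$, where $L_i$ is the Legendre polynomial. We have $|L_i|\le1$ on $[-1,1]$ and $|L_i(x)|\le(|x|+\sqrt{x^2-1})^i$ outside it \cite{szego}. Points of $[0,t]^2$ are mapped to within $CK^{-2}$ of $[-1,1]^2$. Hence $|\mathcal K|\le CK^4$ on $\mathcal R\times[0,t]^2$. Define
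$$d\sigma'(z)=\Big\{\int\mathcal K(z,z')\,d\sigma(z')\Big\}du(z),\qquad \nu_1=\nu_0+\sigma-\sigma'.$$
Since $|d\sigma'/du|\le Cc_1$, the measure $\nu_1$ is nonnegative for small $c_1$. The kernel $\mathcal K_2$ integrates to one in $z_2$, and $\sigma$ has zero first marginal, so $\sigma'$ has zero first marginal too. Thus $\nu_1$ is a probability law with $\gamma\sim G$.

The measure $\nu_1-\nu_0$ is supported on $[0,1]^2$, and its moments with $i,l\le K$ vanish. By the Cauchy--Schwarz inequality and \eqref{parseval},
$$\|(\nu_1-\nu_0)*\phi_2\|_1^2\le C\sum_{i>K}1/i!=o(p^{-2}).$$
Finally, take $L=C\ell\ge1$ with $p\Pr(\gamma>L)\le1/4$, and modify $\nu_1$ by setting $\Gamma=\gamma$ when $\gamma>L$. Give relevant SNPs $\alpha=0$ and $\beta=\Gamma/\gamma$, and give null SNPs $\alpha=\Gamma$. This defines $P_1\in\cP(G)$ with $I(P_1)\subset[t/(K^2L),1]$. The laws of the data under $P_0$ and $P_1$ are within $1/4+o(1)$ in total variation, and $t/(K^2L)\asymp(\log p)^{-13/2}$. \qed

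\end{document}
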